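# On the Sequential Probability Ratio Test and the Timing of Errors in Prospect Theory Based Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, a behavioral decision-maker chooses how many observations to take before deciding between two hypotheses, and weights the probability of paying for each observation as it weights the probabilities of its decisions. It is proved that, for small observation costs, every optimal test compares the likelihood ratio with moving thresholds and has a finite deadline, which is determined up to a bounded number of samples. In addition, it is shown that the weight function $w$ is displayed by the timing of the errors. For balanced nonarithmetic models, the sample size $N$ satisfies $\mathrm P(N>n\mid\text{error})=w(\mathrm P(N>n))+o(1)$ as the observation cost vanishes, and a corresponding identity holds for unbalanced models. Finally, in the balanced case, the excess risk of Wald's test with matching error probabilities is shown to be proportional to $\int_0^1w'\log w'$. The results are illustrated for Gaussian and binary observations.

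## I. Introduction

In prospect theory based hypothesis testing, a decision-maker minimizes a *behavioral risk*, in which probabilities are transformed by a weight function $w$ [1]. Gezici and Varshney [2] proved that the likelihood ratio test (LRT) remains optimal when errors are perceived as losses and correct decisions as gains, although it may need randomization. Their analysis was extended to general functions of the error probabilities in [3]. In these works, the amount of data is fixed. When it can be chosen, the unbiased decision-maker uses the sequential probability ratio test (SPRT) [4]. This test has an observable signature: apart from overshoot effects, the time taken to give a response has the same distribution whether the response is right or wrong [5], [6]. It is then natural to ask what replaces the SPRT for a behavioral decision-maker, and *when* such a decision-maker makes its errors.

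Human errors can be both faster and slower than correct responses. Existing explanations include variation of parameters across trials [7], time-varying sampling costs [8], and uncertainty about the difficulty of the task [8], [9]. In a separate line of work, optimal stopping with a distorted distribution of the terminal payoff is studied in [10], and the benefit of randomization in such problems is shown in [11]. To our knowledge, optimal sequential tests have not been characterized under probability weighting of the sampling cost.

The aim of this letter is to give such a characterization for independent observations of known quality and constant cost. It is proved that the decision-maker imposes a deadline on itself (Proposition 1), and the deadline is found up to an $O(1)$ term (Proposition 2). The main result is that the distribution of error times is asymptotically the distribution of all decision times, distorted by $w$ (Proposition 3). The equality of distributions in [5], [6] corresponds to $w(p)=p$. Finally, the loss of the SPRT is computed (Proposition 4). The one-sided problem used in the proof of Proposition 3 comes from Lorden's analysis of Bayes tests [12], and overshoots are treated by the conditioning argument of nonlinear renewal theory [13].

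## II. Problem Formulation and Theoretical Results

The hypotheses $\mathcal H_0,\mathcal H_1$ have priors $\pi_0,\pi_1>0$. Under $\mathcal H_j$, the observations $r_1,r_2,\ldots$ are independent with density $p_j$. Probability and expectation under $\mathcal H_j$ are denoted by $\mathrm P_j,\mathrm E_j$, and their unconditional versions by $\mathrm P,\mathrm E$. Let $\mathcal F_n$ be generated by $r_1,\ldots,r_n$ and an independent random seed. A test consists of a finite stopping time $N\ge0$ and an $\mathcal F_N$-measurable decision $d\in\{0,1\}$. Define
$$\mathcal E_i=\{d=i,\ \mathcal H_{1-i}\text{ true}\},\qquad x_i=\mathrm P(\mathcal E_i),\qquad S_n=\mathrm P(N>n).$$

Let $v_{ij}$ be the perceived cost of selecting $\mathcal H_i$ under $\mathcal H_j$, and let $c>0$ be that of one observation. Observation $n+1$ is paid for with probability $S_n$. Weighting this probability like all the others gives the behavioral risk
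$$f=g_0(x_0)+g_1(x_1)+c\,\Phi(N),\qquad \Phi(N)=\sum_{n\ge0}w(S_n),\tag{1}$$
where $g_i(x)=v_{ij}w(x)+v_{jj}w(\pi_j-x)$ with $j=1-i$. The first two terms form the risk in [2], and $\Phi(N)$ is the rank-dependent evaluation of the loss $N$ in cumulative prospect theory [14]. The decision-maker commits in advance to a test that minimizes (1). The following assumptions are made throughout.

* **(A1)** The two distributions are distinct and mutually absolutely continuous, and $Z_k=\log(p_1(r_k)/p_0(r_k))$ has finite variance $\sigma_j^2$ under $\mathcal H_j$.
* **(A2)** $v_{10},v_{01}>0$ and $v_{00},v_{11}\le0$.
* **(A3)** $w$ is continuous, $w(0)=0$, $w(1)=1$, and $w'$ is continuous and positive on $(0,1)$. For some $\alpha\in(0,1)$ and $\kappa>0$, $w'(p)\sim\kappa p^{\alpha-1}$ as $p\to0$. As $p\to1$, $w'(p)=O((1-p)^{\alpha-1})$ and $w'(p)$ has a limit $w'(1)\in(0,\infty]$.

The weight function of [14], which is also employed in [2], is
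$$w(p)=\frac{p^\alpha}{(p^\alpha+(1-p)^\alpha)^{1/\alpha}}.\tag{2}$$
It satisfies (A3) with $w'(1)=\infty$ for $0.28\le\alpha<1$ (see [15] for its monotonicity).

The notation $a\lesssim b$ means $a=O(b)$ with a constant independent of $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$. By (A2) and (A3), each $g_i$ is increasing, and
$$w'(p)\gtrsim p^{\alpha-1},\qquad \int_Iw'\lesssim|I|^\alpha,\qquad g_i(x)-g_i(0)\asymp x^\alpha\tag{3}$$
for all measurable $I\subset[0,1]$. Also, $g_i'(x)\sim\kappa v_{i,1-i}x^{\alpha-1}$ as $x\to0$.

Let $D_1=\mathrm E_1Z_1$, $D_0=-\mathrm E_0Z_1$, and $\rho=\int\sqrt{p_0p_1}<1$. With $\Sigma_n=Z_1+\dots+Z_n$, the posterior log-odds are $L_n=\log(\pi_1/\pi_0)+\Sigma_n$. Define $\tau_b=\inf\{n:L_n>b\}$ and
$$\Pi_n=\mathrm P(\mathcal H_1\mid\mathcal F_n),\qquad U_n=\min\{\Pi_n,1-\Pi_n\},\qquad V_n=\sqrt{U_n(1-U_n)}.$$
For a finite stopping time $M$ and $A\in\mathcal F_M$, Bayes' rule yields
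$$\mathrm P(A,\mathcal H_0)=\pi_1\mathrm E_1[e^{-L_M};A],\qquad \mathrm E[V_{M+k}\mid\mathcal F_M]=\rho^kV_M.\tag{4}$$

The following proposition describes the form of the optimal tests.

***Proposition 1:** An optimal test exists. For all sufficiently small $c$, every optimal test has the following properties.*

*(a) Its deadline $T=\inf\{n:S_n=0\}$ is finite.*

*(b) If $w'(1)=\infty$, then $0<\mathrm P(N=0)<1$.*

*(c) Among tests with at most $T$ observations, it is a Bayes test for the error costs $K_i=g_i'(x_i)$ and the cost $c_n=c\,w'(S_n)$ of observation $n+1$. For each $n<T$, there is an interval containing $\log(K_1/K_0)$ such that the test continues if $L_n$ is in its interior, selects $\mathcal H_1$ above it, and selects $\mathcal H_0$ below it.*

*Proof:* A test is described by the functions $\mathrm P(N=n,d=i\mid r_1,\ldots,r_n)$, which are nonnegative and have sum at most one. Along a subsequence of a minimizing sequence, all of them converge weakly in $L^2$, and these constraints are preserved. Each $S_n$ converges, and by Fatou's lemma neither $x_i$ nor $\Phi$ increases in the limit. Since $\Phi<\infty$ forces $N<\infty$ almost surely, the limit is an optimal test.

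Comparison with fixed-sample tests shows that $x_i\to0$ as $c\to0$. Hence, for small $c$, $S_0>0$ and both decisions occur. Then $0<x_i<\pi_{1-i}$ by (A1), so $g_i$ is differentiable at $x_i$.

(a) Truncation at time $n$ changes each $x_i$ by at most $S_n$ and saves at least $c\,w(S_n)$. As $S_n\to0$ and $w(p)/p\to\infty$ when $p\to0$, this is a strict improvement for large $n$ unless $S_n=0$.

(b) Suppose that $S_0=1$. Guessing at time zero with probability $\lambda$ costs $O(\lambda)$ and saves at least $c(1-w(1-\lambda))$, which is a strict improvement for small $\lambda$.

(c) By (b), $c_n$ is finite for $n<T$. Mix the optimal test with a competitor that has $N'\le T$. The derivative of (1) at mixing probability zero is nonnegative; that is,
$$\sum_iK_i(x_i'-x_i)+\sum_{n<T}c_n(S_n'-S_n)\ge0,$$
which is the Bayes property. The least cost $J_n(u)$ of continuing from $\Pi_n=u$ is an infimum of affine functions, and $J_n\ge c_n>0$. Therefore, $J_n(u)-K_0u$ is concave and positive near $0$, so it is negative beyond its first zero. The same holds for $J_n(u)-K_1(1-u)$ from the other end. This gives the interval, which is nonempty since $S_n>0$. $\blacksquare$

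Proposition 1 shows that an SPRT with unbounded sample size is not optimal, even for the costs under which the LRT is optimal in [2]. In addition, the randomization that is sometimes needed in [2] is always needed here for the weight function (2) and small $c$.

From now on, $(N,d)$ is an arbitrary optimal test, limits are taken as $c\to0$, and
$$\epsilon=c^{1/\alpha},\qquad B=\log(1/\epsilon).$$
The costs in Proposition 1(c) depend on the test itself, and the Bayes property says nothing about tests that run past $T$. The next two lemmas allow comparisons with such tests.

***Lemma 1:** Let $M$ and $\Delta$ be nonnegative integer random variables with $\Phi(M)<\infty$, and let $s_n=\mathrm P(M>n)$.*

*(a) $0\le\Phi(M+\Delta)-\Phi(M)\lesssim\sum_{k\ge0}\mathrm P(\Delta>k)^\alpha$.*

*(b) Suppose that $\max_n\mathrm P(M=n)\to0$, that $\mathrm P(\Delta>k)\lesssim\rho^k$, and that $\Delta=0$ unless $s_M$ lies in a fixed compact subset of $(0,1)$. Then $\Phi(M+\Delta)-\Phi(M)=\mathrm E[w'(s_M)\Delta]+o(1)$.*

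*Proof:* Let $M_k=M+\min\{\Delta,k\}$. Passing from $M_k$ to $M_{k+1}$ raises $\mathrm P(M_k>n)$ by $\mathrm P(M=n-k,\Delta>k)$, to a value not exceeding $\mathrm P(M_k>n-1)$. Hence, $\Phi(M_{k+1})-\Phi(M_k)$ is the integral of $w'$ over nonoverlapping intervals of total length $\mathrm P(\Delta>k)$. Part (a) follows from (3).

The $n$th interval lies in $[s_n,s_{n-k-1}]$. Under the conditions of (b), the increment therefore equals $\mathrm E[w'(s_M);\Delta>k]+o(1)$ for each fixed $k$. It is also $O(\rho^{\alpha k})$, so the estimates can be summed over $k$. $\blacksquare$

***Lemma 2:** For an optimal test, $x_i\asymp\epsilon$, $K_i\asymp c/\epsilon$, and $|L_n|\le B+O(1)$ for $n<N$. Moreover, uniformly in $A\in\mathcal F_N$ and $\ell\ge0$,*
$$\mathrm P(\text{error},A)\lesssim\epsilon\,\mathrm P(A)^\alpha,\tag{5}$$
$$\mathrm P(|L_N|\le\ell)\lesssim(\epsilon e^\ell)^{1/(1-\alpha)}.\tag{6}$$

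*Proof:* Fix $\eta\in(0,1)$. On $A$, prolong the test until $U_{N+\Delta}\le\eta U_N$ for the first time, and then select the more probable hypothesis. The probability of an error on $A$ becomes at most $\eta$ times its former value. On $\{\Delta>k\}$, $V_{N+k}\ge\sqrt{\eta/2}\,V_N$. Thus, (4) gives $\mathrm P(\Delta>k)\le\sqrt{2/\eta}\,\rho^k\mathrm P(A)$. By Lemma 1(a), the prolongation costs $O(c\,\mathrm P(A)^\alpha)$ for fixed $\eta$.

First, let $A$ be the whole space. By (3), a small fixed $\eta$ lowers $g_0+g_1$ by at least a constant times $(x_0+x_1)^\alpha$. Optimality then implies $x_i\lesssim\epsilon$.

Next, the Bayes property implies that, almost surely on $\{N>n\}$,
$$c\lesssim c_n\le\min\{K_1(1-\Pi_n),K_0\Pi_n\}.\tag{7}$$
Hence, $N\le\tau_b$ and $L_N\le L_{\tau_b}$ for some $b=\log(K_1/c)+O(1)$. Lorden's inequality [16] gives $\mathrm E_1[L_{\tau_b}-b]\le\mathrm E_1Z_1^2/D_1$. Since $\mathrm P_1(d=1)\to1$, (4) yields
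$$x_1=\pi_1\mathrm E_1[e^{-L_N};d=1]\gtrsim c/K_1\asymp c\,x_1^{1-\alpha}.$$
Thus, $x_1\gtrsim\epsilon$, and likewise $x_0\gtrsim\epsilon$. The bounds on $K_i$ and $L_n$ follow.

For a general $A$, let $m=\mathrm P(\text{error},A)$. The prolongation adds new errors of probability at most $\eta m$ and removes old ones of probability $m$. Here, $g_i'\lesssim c/\epsilon$ on $[x_i,x_i+m]$ and $g_i'\gtrsim c/\epsilon$ on $(0,x_i+m]$, with constants independent of $\eta$. A small fixed $\eta$ therefore lowers $g_0+g_1$ by at least a constant times $cm/\epsilon$, which proves (5). For $A=\{|L_N|\le\ell\}$, $m\ge e^{-\ell}\mathrm P(A)/2$, and (6) follows. $\blacksquare$

The deadline can now be specified in terms of the Chernoff information $C=-\min_{0\le s\le1}\log\int p_0^{1-s}p_1^s$.

***Proposition 2:** The deadline of every optimal test satisfies*
$$T=\frac1C\left(\frac{\log(1/c)}{\alpha(1-\alpha)}-\frac12\log\log\frac1c\right)+O(1).$$

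*Proof:* It suffices to show that $e^{-TC}/\sqrt T\asymp\epsilon^{1/(1-\alpha)}$. Note that $T\to\infty$, since $\mathrm EU_T\le x_0+x_1\to0$.

Let $s\in(0,1)$ attain $C$, and let the observations have density $e^Cp_0^{1-s}p_1^s$ under $\mathrm Q$. Then $Z_1$ has mean zero and a finite moment generating function near zero. For $G\in\mathcal F_n$,
$$\mathrm E[U_n;G]=\pi_0^{1-s}\pi_1^se^{-nC}\,\mathrm E_{\mathrm Q}\big[\min\{e^{-sL_n},e^{(1-s)L_n}\};G\big].\tag{8}$$
By the Berry–Esseen theorem, $\mathrm Q(L_n\in I)\lesssim(1+|I|)/\sqrt{n+1}$ for every interval $I$. Also, there is an $R_0$ such that $\mathrm Q(|L_n|\le R_0)\ge1/\sqrt n$ for large $n$. The first bound and (8) give $\mathrm EU_n\lesssim e^{-nC}/\sqrt n$.

Let $n=T-1$ and $m=\mathrm E[U_n;N>n]\in(0,S_n]$. Integrating (7) over $\{N>n\}$ and using (3) gives $c\,m^\alpha\lesssim c_nS_n\lesssim cm/\epsilon$. Therefore,
$$\epsilon^{1/(1-\alpha)}\lesssim m\le\mathrm EU_{T-1}\lesssim e^{-TC}/\sqrt T.$$

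For the reverse bound, fix $\theta>0$ with $\rho e^{\theta/(1-\alpha)}<1$, and define
$$G=\{|L_T|\le R_0,\ |L_T-L_{T-k}|\le R+\theta k\text{ for }1\le k\le T\}.$$
For a small fixed $\lambda>0$, the Chernoff bound gives $\mathrm Q(|\Sigma_k|>R+\theta k)\le2e^{-\lambda R-\lambda\theta k/2}$. Conditioning on the last $k$ increments in each term of a union bound yields
$$\mathrm Q(G)\ge\frac1{\sqrt T}-O\Big(\sum_{k=1}^T\frac{e^{-\lambda R-\lambda\theta k/2}}{\sqrt{T-k+1}}\Big)\ge\frac1{2\sqrt T}$$
for a large fixed $R$. By (8), $\mathrm E[U_T;G]\gtrsim e^{-TC}/\sqrt T$.

On the other hand, the test stops at some time $T-k$ on $G$. From $U_T\le V_T$, (4), and (6),
$$\mathrm E[U_T;G]\le\sum_{k=0}^T\rho^k\,\mathrm P(N=T-k,\ |L_N|\le R_0+R+\theta k)\lesssim\epsilon^{1/(1-\alpha)}.\qquad\blacksquare$$

***Remark 1:** The best fixed-sample test needs about $B/C$ observations to reach an error probability of order $\epsilon$. The deadline is asymptotically $1/(1-\alpha)$ times this number.*

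The next proposition is the main result. The model is called *balanced* if $D_0=D_1$ and $\sigma_0=\sigma_1$. It is called *nonarithmetic* if $Z_1$ is not concentrated on the integer multiples of any number.

***Proposition 3:** Suppose that the model is nonarithmetic.*

*Case (a): If the model is balanced, then for $i=0,1$, and for all priors and perceived costs,*
$$\sup_n\big|\mathrm P(N>n\mid\mathcal E_i)-w(\mathrm P(N>n))\big|\to0.\tag{9}$$

*Case (b): In general, there are constants $\omega_0,\omega_1>0$ with sum one such that*
$$\sup_n\Big|\sum_{i}\omega_i\,\mathrm P(N>n\mid\mathcal E_i)-w(\mathrm P(N>n))\Big|\to0.\tag{10}$$
*If $D_i<D_{1-i}$, then $\omega_i=w(\pi_i)$.*

*Proof:* Steps 1–6 treat the decision $d=1$. The decision $d=0$ is symmetric.

*Step 1: The time scale.* Let $t_n=(n-B/D_1)/\sqrt B$. Let $F_j$ be the distribution function of $\mathcal N(0,\sigma_j^2/D_j^3)$, and $\bar F_j=1-F_j$. By the central limit theorem for first passage times [13], $t_{\tau_b}\Rightarrow F_1$ under $\mathrm P_1$ whenever $b=B+o(\sqrt B)$.

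Lemma 2 gives $N\le\tau_{B+O(1)}$. Since $\mathrm P_1(L_N\le-\ell)\lesssim e^{-\ell}$, (6) gives $\mathrm P_1(N<\tau_{B-R})\lesssim e^{-R/(1-\alpha)}+o(1)$ for fixed $R$. Thus, $t_N\Rightarrow F_1$ under $\mathrm P_1$, and the analogous limit holds under $\mathrm P_0$.

Consequently, $\max_n\mathrm P(N=n)\to0$. On every *window* $W=\{n:|t_n|\le R\}$, $S_n=\Psi(t_n)+o(1)$ uniformly, where
$$\Psi=\begin{cases}\pi_1\bar F_1,&D_1<D_0,\\ \pi_1\bar F_1+\pi_0\bar F_0,&D_1=D_0,\\ \pi_1\bar F_1+\pi_0,&D_1>D_0.\end{cases}$$
In particular, every window eventually precedes $T$. On a window, $c_n\asymp c$, and $c_m/c_n\to1$ uniformly when $|m-n|\le B^{1/3}$.

*Step 2: A one-sided problem.* Define
$$\gamma=\sup_\Delta\frac{\mathrm P_0(\Delta=\infty)}{\mathrm E_1\Delta}\le1,$$
where $\Delta\ge1$ ranges over possibly infinite stopping times. Let $\nu_k=\inf\{m\ge k:\Sigma_m\ge0\}$ and $\delta_k=\rho^k/(1-\rho)$. Both $\mathrm P_1(\Sigma_m<0)$ and $\mathrm P_0(\Sigma_m\ge0)$ are at most $\rho^m$. Hence,
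$$\mathrm E_1[\nu_k-k]\le\delta_k,\qquad\mathrm P_0(\nu_k<\infty)\le\delta_k,$$
and $\gamma>0$. Replacing $\Delta$ by $\min\{\Delta,\nu_k\}$ shows that $\gamma$ is approached by stopping times with $\mathrm P_1(\Delta>m)=O(\rho^m)$.

Applying the definition of $\gamma$ to the stopping time that equals $\Delta$ on $\{\Delta\le k\}$ and $\nu_k$ otherwise gives, for every $\Delta\ge1$,
$$\mathrm P_0(\Delta>k)\le(\gamma+2\delta_k)\,\mathrm E_1\min\{\Delta,k\}.\tag{11}$$
The next two steps show that the effective upper threshold on a window is
$$\beta_n=b_1-\log w'(S_n),\qquad b_1=\log(\gamma K_1/c)=B+O(1).\tag{12}$$

*Step 3: The test does not stop late.* Let $n\in W$, and condition on $\mathcal F_n$ with $N>n$ and $L_n\ge B/2$. Put $\Delta=N-n$. By the Bayes property, continuing is almost surely no worse than selecting $\mathcal H_1$ at once. Dropping nonnegative terms from this comparison and dividing by $\Pi_n$ gives
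$$\mathrm E_1\sum_{m=n}^{N-1}c_m\le K_1e^{-L_n}\,\mathrm P_0(d=0).$$
For fixed $k$, the left side is at least $(1-o(1))c_n\mathrm E_1\min\{\Delta,k\}$. The decision $d=0$ requires $L_N\le\log(K_1/K_0)=O(1)$, so $\mathrm P_0(d=0)\le\mathrm P_0(\Delta>k)+o(1)$. Apply (11), and let $c\to0$ and then $k\to\infty$. This yields, uniformly,
$$L_n\le\beta_n+o(1)\quad\text{for }n\in W,\ n<N.\tag{13}$$
If $L_n<B/2$, (13) holds trivially.

*Step 4: The test does not stop early.* Fix $\eta>0$, and let $A=\{N\in W,\ d=1,\ L_N\le\beta_N-\eta\}$. It is claimed that
$$\mathrm P_1(A)\to0.\tag{14}$$
Choose a fixed $\Delta$ from Step 2 with $\mathrm P_1(\Delta>k)\lesssim\rho^k$ and $\mathrm P_0(\Delta=\infty)\ge e^{-\eta/2}\gamma\,\mathrm E_1\Delta$. On $A$, run $\Delta$ on the subsequent observations and select $\mathcal H_1$ when it stops. If the log-odds reach $-2B$ or below by then, stop at that moment and select $\mathcal H_0$ instead. Let $\Delta'$ be the number of added observations, and put
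$$\Gamma=\pi_1\mathrm E_1[c_N;A]\,\mathrm E_1\Delta\asymp c\,\mathrm P_1(A).$$
The modification has four effects on (1).

* By Lemma 1(b), the observations added under $\mathcal H_1$ cost at most $\Gamma+o(c)$.
* By (4), $\mathrm P(\mathcal H_0,\Delta'>k)\lesssim\min\{\epsilon,e^{2B}\rho^k\}$. By Lemma 1(a), the observations added under $\mathcal H_0$ cost $O(cB\epsilon^\alpha)=o(c)$.
* The probability $x_0$ increases by at most $e^{-2B}=\epsilon^2$, which costs $o(c)$.
* The probability $x_1$ decreases by at least $m=\pi_1\mathrm E_1[e^{-L_N};A]\,\mathrm P_0(\Delta=\infty)$, and $K_1m\ge e^{\eta/2}\Gamma$ by (12). Since $g_1'\ge(1-o(1))K_1$ on $(0,x_1]$, this saves at least $e^{\eta/2}\Gamma-o(c)$.

Optimality forces $\Gamma=o(c)$, which proves (14).

*Step 5: The overshoot.* For a nonarithmetic walk with positive mean and finite variance, the overshoot $L_{\tau_b}-b$ converges in distribution as $b\to\infty$ to a variable with a density and a finite mean [13]. Let $\chi$ denote this limit under $\mathrm P_1$, and let $\tau=\tau_{B-B^{1/4}}$.

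By Step 1 and the law of large numbers, $\tau\le N\le\tau+B^{1/3}$ with $\mathrm P_1$-probability tending to one. Also, $\max_{\tau\le n\le N}|\beta_n-\beta_\tau|\to0$ and $\beta_\tau-L_\tau\to\infty$ in probability. Since the window is arbitrary, (13) and (14) imply, with probability tending to one, that
$$L_N>\beta_\tau-\eta\qquad\text{and}\qquad L_n\le\beta_\tau+\eta\ \text{ for }\tau\le n<N.$$
Thus, $N$ is the first passage time over $\beta_\tau-\eta$ after $\tau$, unless the overshoot at that passage is at most $2\eta$. Given $\mathcal F_\tau$, this overshoot converges in distribution to $\chi$. Letting $\eta\to0$ shows that, under $\mathrm P_1$,
$$(t_N,\ L_N-\beta_N)\Rightarrow(\xi,\chi),\qquad\xi\sim F_1\text{ independent of }\chi.\tag{15}$$

*Step 6: Passing to the errors.* Let $X=e^{b_1-L_N}\mathbf 1\{d=1\}$. By (12) and (15), $(t_N,X)\Rightarrow(\xi,w'(\Psi(\xi))e^{-\chi})$. By (4) and (5), for $y>0$,
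$$\mathrm E_1[X;X>y]\lesssim(\mathrm P_1(X>y)+x_1)^\alpha.$$
As $X$ is tight, it is asymptotically uniformly integrable. Therefore, for every $t\ge-\infty$,
$$e^{b_1}\mathrm P(\mathcal E_1,\ t_N>t)=\pi_1\mathrm E_1[X;t_N>t]\to\mathrm E[e^{-\chi}]\ \pi_1\int_t^\infty w'(\Psi)\,dF_1.\tag{16}$$
Put $\omega_1=\pi_1\int w'(\Psi)\,dF_1$. The limit in (16) is continuous in $t$, so the convergence is uniform. Dividing by its value at $t=-\infty$ gives, uniformly in $n$,
$$\omega_1\mathrm P(N>n\mid\mathcal E_1)=\pi_1\int_{t_n}^\infty w'(\Psi)\,dF_1+o(1).\tag{17}$$

*Step 7: Conclusion.* In Case (a), $\Psi=\bar F_1$ and $\omega_1=\pi_1$. The integral in (17) equals $w(\bar F_1(t_n))$, which proves (9).

In Case (b) with $D_0=D_1$, add (17) to its counterpart for $\mathcal E_0$. Since $\pi_0dF_0+\pi_1dF_1=-d\Psi$, the sum is $w(\Psi(t_n))+o(1)$.

If $D_1<D_0$, let $y_j=\mathrm P_j(N>n)$. The two terms are then $w(\pi_1y_1)+o(1)$ and $w(\pi_1+\pi_0y_0)-w(\pi_1)+o(1)$. Uniformly in $n$, $\min\{1-y_1,y_0\}\to0$, so their sum is $w(S_n)+o(1)$. The case $D_0<D_1$ is symmetric. Taking $n=-1$ gives the assertions about $\omega_i$. $\blacksquare$

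Proposition 3 implies that the weight function can be read from response times. In the balanced case, plotting the fraction of errors slower than $n$ against the fraction of all responses slower than $n$ traces the graph of $w$ in the limit. No knowledge of the priors, the perceived costs, or the signal strength is needed.

***Remark 2:** For an inverse S-shaped weight function such as (2), $w'>1$ near both endpoints. Errors are then overrepresented among both the fastest and the slowest responses. The mechanism is given by (12): the thresholds first widen and then collapse.*

Finally, the optimal test is compared with the SPRT.

***Proposition 4:** Suppose that the model is balanced and nonarithmetic, and let $D=D_0=D_1$. There is an SPRT with error probabilities $(1+o(1))x_i$ whose sample size $N^\circ$ and behavioral risk $f^\circ$ satisfy*
$$\mathrm EN-\mathrm EN^\circ\to\frac1D\int_0^1\log\frac1{w'(p)}\,dp,\qquad\frac{f^\circ-f}{c}\to\frac1D\int_0^1w'(p)\log w'(p)\,dp.$$

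*Proof:* Use the constant thresholds $b_1$ and $-b_0$, where $b_0$ is the counterpart of $b_1$ in (12). By (4), the probability of $\mathcal E_1$ for this SPRT is $(1+o(1))\pi_1e^{-b_1}\mathrm Ee^{-\chi}$. By (16), this is $(1+o(1))x_1$. The same holds for $\mathcal E_0$, so $f^\circ-f=c(\Phi(N^\circ)-\Phi(N))+o(c)$.

Let $M=\min\{N,N^\circ\}$. If $|N-N^\circ|>k$, then $|L_{M+k}|\le B+O(1)$, and hence $V_{M+k}\gtrsim\sqrt\epsilon$. Since $\mathrm EV_M\le(\mathrm EU_N+\mathrm EU_{N^\circ})^{1/2}\lesssim\sqrt\epsilon$, (4) gives
$$\mathrm P(|N-N^\circ|>k)\lesssim\rho^k.\tag{18}$$

Let $Y=L_{N^\circ}-L_N$, and let $\psi$ be bounded and piecewise continuous. By (18) and Wald's first and second identities, applied given $\mathcal F_M$,
$$D\,\mathrm E_1[\psi(t_M)(N^\circ-N)]=\mathrm E_1[\psi(t_M)Y],\qquad\mathrm E_1Y^2=O(1).$$
With $\mathrm P_1$-probability tending to one,
$$Y=\log w'(S_N)+(L_{N^\circ}-b_1)-(L_N-\beta_N).$$
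By Step 5, which also applies to a constant threshold, each of the last two terms converges in distribution to $\chi$ and is asymptotically independent of $t_M$. Their contributions to the expectation cancel in every subsequential joint limit. Since $Y$ is bounded in $L^2$, and the same argument applies under $\mathrm P_0$,
$$\mathrm E[\psi(t_M)(N^\circ-N)]\to\frac1D\int\psi\,\log w'(\bar F_1)\,dF_1.\tag{19}$$

The first assertion is (19) with $\psi=1$. For the second, take $\psi=w'(\bar F_1)\mathbf 1_{[-R,R]}$, and compare each of $\Phi(N)$ and $\Phi(N^\circ)$ with $\Phi(M)$. Apply Lemma 1(b) to the observations added on $\{|t_M|\le R\}$, and Lemma 1(a) to the rest. By (18), $\Phi(N^\circ)-\Phi(N)$ differs from the left side of (19) by
$$o(1)+O\Big(\sum_{k\ge0}\min\{\mathrm P(|t_M|>R),\rho^k\}^\alpha\Big).$$
Letting $c\to0$ and then $R\to\infty$ completes the proof, as both integrals are finite by (A3). $\blacksquare$

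The two integrals in Proposition 4 are the Kullback–Leibler divergences between $dp$ and $dw$ in the two directions, so both are positive. The behavioral decision-maker takes more observations on average than the SPRT of the same accuracy, while perceiving a smaller sampling cost.

## III. Examples and Conclusions

In this section, sequential versions of the two problems in [2] are considered, using (2) with $\alpha=0.7$. All percentages are limits as $c\to0$, computed from Proposition 3 and (17).

### A. Example 1: Location Testing with Gaussian Error

Let $r_k\sim\mathcal N(\mu_j,\sigma^2)$ under $\mathcal H_j$, and put $a=|\mu_1-\mu_0|/\sigma$. The model is balanced and nonarithmetic, with $D=a^2/2$ and $C=a^2/8$. By Proposition 2,
$$T=\frac{8}{a^2}\left(\frac{\log(1/c)}{0.21}-\frac12\log\log\frac1c\right)+O(1).$$
By (9), the fastest $5\%$ of the responses contain $1-w(0.95)\approx14.4\%$ of the errors, and the slowest $5\%$ contain $w(0.05)\approx10.9\%$. The middle half contains only $33.9\%$. For the SPRT, these shares are $5\%$, $5\%$, and $50\%$. None of them depends on $a$.

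### B. Example 2: Binary Channel

Let an equiprobable bit be sent repeatedly over a channel that flips $0$ with probability $0.25$ and $1$ with probability $0.1$. Then $Z_1\in\{\log(18/5),-\log(15/2)\}$, and the model is nonarithmetic by unique prime factorization. Since $D_1\approx0.951<D_0\approx1.191$, Case (b) applies with $\omega_1=w(1/2)\approx0.457$.

The false alarms trace $w$ on $[0,1/2]$, and the misses trace it on $[1/2,1]$. The slowest tenth of the decisions for $\mathcal H_1$ contains $w(0.05)/w(0.5)\approx23.8\%$ of the false alarms. The fastest tenth of the decisions for $\mathcal H_0$ contains $(1-w(0.95))/(1-w(0.5))\approx26.6\%$ of the misses.

It is concluded that probability weighting alone produces a deadline, random guesses, fast errors, and slow errors in a stationary task. Left open are the error times in arithmetic models, weight functions that do not behave like $p^\alpha$ with $\alpha<1$ near zero, and decision-makers who cannot commit to a test in advance.
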